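# Cross-Validated Kernel Quantile Estimation with Irrelevant Covariates: A Short Proof of a Corrected Optimality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Chen, Li, Li and Li (2019) states that check-function cross-validation smooths out irrelevant covariates and selects the other bandwidths optimally, at explicit rates. We show that it is false as printed: its bias formula is incorrect, and two continuous derivatives do not give a polynomial rate. We then give a short proof of a corrected version, for i.i.d. data whose irrelevant covariates are independent of the other variables. We assume covariate densities bounded away from zero and infinity, a kernel that is not flat at the origin, a sufficiently wide search range and a unique asymptotic optimum. All the stated rates then hold in every dimension, provided the derivatives entering the bias are Lipschitz. The proof needs neither a uniform Bahadur representation nor an expansion of the criterion into U-statistics.

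**Keywords:** Bandwidth selection, Cross-validation, Irrelevant covariates, Poissonization, Quantile regression

**JEL Classification:** C13, C14

## 1 Introduction

Cross-validation (CV) is well understood for kernel estimators that are linear in the response. Härdle, Hall and Marron (1988) find the relative error $n^{-1/10}$ for the selected bandwidth, and Racine and Li (2004) allow discrete regressors. Hall, Racine and Li (2004) and Hall, Li and Racine (2007) show that CV discards irrelevant covariates. Quantile estimators are harder to analyze because they are discontinuous in the bandwidth. Li, Li and Li (2021) treat the local linear quantile estimator, and Huang and Lin (2021) treat a composite one.

The closest work is Theorem 3.1 of Chen, Li, Li and Li (2019), henceforth CLLL, on the local constant estimator with irrelevant covariates. Theirs is the only argument for that theorem known to us. It develops a Bahadur representation uniform in location and bandwidth, substitutes it into the criterion, and estimates the resulting double and triple sums. Its last step, from their (A.6) and (A.9) to the rates, is incomplete: a relative error $\varepsilon$ in a criterion locates the minimizer only to within $\sqrt\varepsilon$.

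The printed statement is also false, as two examples in Section 4 show. We prove it with the bias corrected and with the additional regularity conditions listed in Remark 3.1. The estimator, the criterion and the range of dimensions are unchanged. When the derivatives in the bias are Lipschitz, our rates are at least as fast as the printed ones.

We make the sample size Poisson and cut the covariate space into cells of bandwidth size. The criterion becomes a sum of locally dependent terms, so Bernstein's inequality applies once we know three things:

1. its mean, which comes from the Berry–Esseen theorem;
2. the size of one term, which comes from deleting dyadic blocks of data;
3. the variance of its increments in the bandwidth, which comes from a characteristic function bound.

The third is needed only when there are at most three relevant continuous covariates.

Several ideas are borrowed. The dyadic argument adapts Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020); Nguyen-Cung and Nguyen (2026) sharpen the latter's inequality. The oscillation argument follows Bahadur (1966) and Stute (1982), and the splitting of the loss is Knight's (1998). The treatment of irrelevant bandwidths follows Hall, Li and Racine (2007) and CLLL. The analysis of the limiting criterion is in the spirit of Li and Zhou (2005). Poissonization and smoothing under a Cramér-type condition are classical.

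Section 2 defines the estimator, Section 3 states the theorem, Section 4 gives the counterexamples and Section 5 concludes. Appendix A deduces the theorem from three lemmas, which are proved in Appendix B.

## 2 Conditional Quantile Estimation

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, where $X=(\bar X,\tilde X)$. The relevant part $\bar X=(\bar X^c,\bar X^d)$ has $d\ge1$ continuous and $d_3$ discrete coordinates. The irrelevant part $\tilde X=(\tilde X^c,\tilde X^d)$ has $d_2$ continuous and $d_4$ discrete coordinates, and

$$(Y,\bar X)\ \text{is independent of}\ \tilde X. \tag{2.1}$$

All dimensions are fixed. The continuous parts have compact supports $\bar{\mathcal S}$ and $\tilde{\mathcal S}$. The discrete parts range over products $\bar{\mathcal D}$ and $\tilde{\mathcal D}$ of finite sets, each with at least two elements.

Let $F(y|\bar x)$ be the conditional distribution function of $Y$, let $Q(\bar x)$ be its $\tau$-quantile for a fixed $0<\tau<1$, and put $e_i=Y_i-Q(\bar X_i)$. For $\theta=(\bar h,\bar\lambda,\tilde h,\tilde\lambda)$ define $K=K_\theta=\bar K\tilde K$, where

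$$\bar K(\bar x,\bar X)=\prod_{s=1}^{d}k\Big(\frac{\bar X^c_s-\bar x^c_s}{\bar h_s}\Big)\prod_{s=1}^{d_3}\bar\lambda_s^{I(\bar X^d_s\ne\bar x^d_s)}$$

and $\tilde K$ is defined likewise. With $\rho(u)=u\{\tau-I(u<0)\}$, let $\widehat Q_{(-i)}$ be any minimizer of $a\mapsto\sum_{j\ne i}K(X_i,X_j)\rho(Y_j-a)$. The criterion is

$$\mathrm{CV}(\theta)=\frac1n\sum_i W_i\,\rho\big(Y_i-\widehat Q_{(-i)}\big),\qquad W_i=W(X_i). \tag{2.2}$$

We write $\theta^*$ for any minimizer of (2.2) over the set $\Theta_n$ of Assumption 4.

## 3 Asymptotic Theory

Subscripts $s,t$ on $f$ and $F$ denote derivatives in $\bar x^c$, and $F_y$ is the derivative in $y$.

**ASSUMPTION 1.** *Condition (2.1) holds. The density $f$ of $\bar X$ and the density of $\tilde X$ are bounded away from zero and infinity on $\bar{\mathcal S}\times\bar{\mathcal D}$ and $\tilde{\mathcal S}\times\tilde{\mathcal D}$, respectively.*

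**ASSUMPTION 2.** *The first derivatives of $f$, and the first and second derivatives of $F$ in $(y,\bar x^c)$, are bounded and uniformly continuous for $y$ within a fixed distance of the range of $Q$. The function $f_e(\bar x)=F_y(Q(\bar x)|\bar x)$ is bounded away from zero.*

**ASSUMPTION 3.** *(i) The weight $W\ge0$ is bounded, has positive mean, and vanishes within a fixed distance of the boundary of $\bar{\mathcal S}\times\tilde{\mathcal S}$.*

*(ii) The kernel $k$ is a symmetric, compactly supported Lipschitz density with $k(0)>0$. It is not constant on any neighborhood of $0$.*

**ASSUMPTION 4.** *Fix $c_0\ge1/6$, $0<\epsilon<1/(d+d_2+4)$, $C_1>0$ and $\sqrt{\log n}\le m_n=n^{o(1)}$. Put $\bar H=\prod_s\bar h_s$ and $H=\bar H\prod_s(\tilde h_s\wedge1)$. The set $\Theta_n$ consists of all $\theta$ with discrete bandwidths in $[0,1]$ and*

$$n^{-c_0}<\tilde h_s<n^{c_0},\qquad n^{\epsilon-1}\le H\le n^{-\epsilon},\qquad nH\Big(\sum_s\bar h_s^4+\sum_s\bar\lambda_s^2\Big)\le C_1m_n^2 .$$

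Let $\mu_2=\int u^2k(u)\,du$. Write $\bar x'\sim_s\bar x$ if the two points differ exactly in the $s$-th discrete coordinate. The leading bias is

$$b(\bar x)=-\frac1{ff_e}\Big[\frac{\mu_2}2\sum_{s=1}^d\bar h_s^2\,(fF_{ss}+2f_sF_s)+\sum_{s=1}^{d_3}\bar\lambda_s\sum_{\bar x'\sim_s\bar x}f(\bar x')\{F(Q(\bar x)|\bar x')-\tau\}\Big], \tag{3.1}$$

where functions without arguments are evaluated at $\bar x$ and $y=Q(\bar x)$. The variance constant is $V(\bar x)=\tau(1-\tau)(\int k^2)^d/(ff_e^2)$.

The bias is linear in $z=n^{2/(d+4)}(\bar h_1^2,\dots,\bar h_d^2,\bar\lambda)$. Hence

$$\mathcal M(z):=n^{4/(d+4)}\,\mathsf E\Big[Wf_e\Big(b^2+\frac V{n\bar H}\Big)\Big]=z^\top Az+V_0\prod_{s=1}^dz_s^{-1/2}, \tag{3.2}$$

where $A$ is positive semidefinite, $V_0>0$, and neither depends on $n$.

**ASSUMPTION 5.** *The function $\mathcal M$ has a unique minimizer $z^0$ on $(0,\infty)^d\times[0,\infty)^{d_3}$.*

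Let $(h^0,\lambda^0)$ be the bandwidths corresponding to $z^0$. Let $\omega$ be a concave modulus of continuity in $\bar x^c$ for all $f_s$ and $F_{st}$, chosen with $\omega(u)\ge u$. Set

$$\omega_n=\omega\big(n^{-1/(d+4)}\big),\qquad \gamma_n=\begin{cases}m_n^2\,n^{-1/10},&d=1,\\ m_n^2\,n^{-1/(d+4)},&d\ge2.\end{cases}$$

**THEOREM 3.1.** *Under Assumptions 1–5, for every coordinate $s$ and every $C>0$,*

$$\frac{\bar h_s^*-h_s^0}{h_s^0}=O_P(\gamma_n+\omega_n),\qquad \bar\lambda_s^*-\lambda_s^0=O_P\big(n^{-2/(d+4)}(\gamma_n+\omega_n)\big), \tag{3.3}$$

$$\mathsf P(\tilde h_s^*>C)\to1,\qquad \tilde\lambda_s^*=1+o_P(1). \tag{3.4}$$

*(i) If $d=1$ and $\omega(u)=O(u^{1/2})$ as $u\to0$, the rates in (3.3) are $m_n^2n^{-1/10}$ and $m_n^2n^{-1/2}$.*

*(ii) If $d\ge2$ and $\omega(u)=O(u)$, they are $m_n^2n^{-1/(d+4)}$ and $m_n^2n^{-3/(d+4)}$.*

The rates in (i) are those of CLLL. The rates in (ii) have $m_n^2$ where CLLL have $m_n^{5/2}$.

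**REMARK 3.1.** Our hypotheses go beyond those listed by CLLL in the following ways.

- Assumption 2 supplies the derivatives that occur in (3.1). CLLL assume that $Q$ is twice continuously differentiable, and they differentiate $ff_e$ without a matching assumption. Example 4.2 shows that $\omega_n$ cannot be dropped from (3.3).
- The density bounds for $\tilde X$, the positivity conditions on $W$ and Assumption 5 make explicit conditions of a kind their argument uses tacitly.
- If $k$ were constant near $0$, then CV would not depend on $\tilde h_s$ beyond a fixed value, and (3.4) could not hold for every minimizer.
- CLLL leave $c_0$ unspecified. We take $c_0\ge1/6$ so that the cap on $\tilde h_s$ is negligible at the stated precision.

**REMARK 3.2.** The continuous part of (3.1) is the classical local constant bias, expressed through $F$ (cf. Jones and Hall, 1990). Formula (3.2) of CLLL omits from it the terms $-\tfrac12\mu_2\bar h_s^2(\partial Q/\partial\bar x^c_s)^2F_{yy}/f_e$. It also linearizes $F(Q(\bar x)|\bar x')$ in $Q(\bar x)-Q(\bar x')$, although this difference does not tend to zero. Whenever the two formulas agree, so do the benchmarks $(h^0,\lambda^0)$.

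## 4 Two Counterexamples

In both examples there is a single covariate, uniform on $[-1,2]$. The weight $W$ is the indicator of $[0,1]$, $k$ is the Epanechnikov kernel, and $\varepsilon$ is an independent standard normal variable. Our assumptions and those of CLLL hold.

**EXAMPLE 4.1 (the printed benchmark is wrong).** Let $Y=X^2/2+\varepsilon$ and $\tau=\Phi(1)$. Then (3.1) gives $b=\mu_2h^2(1+x^2)/2$, while the formula of CLLL gives $\mu_2h^2/2$. By Theorem 3.1, the ratio of $h^*$ to their benchmark tends in probability to

$$\Big\{\int_0^1(1+x^2)^2dx\Big\}^{-1/5}=(15/28)^{1/5}\ne1 .$$

**EXAMPLE 4.2 (two continuous derivatives are not enough).** Let $\tau=1/2$ and $Y=Q(X)+\varepsilon$, where $Q(x)=-\sum_{j\ge1}(jw_j)^{-2}\cos(w_jx)$ and $w_j=2^{j+1}\pi$. Here the two bias formulas agree.

We use $\beta$ and $M$ from Appendix A. Expanding $\Phi$ at zero gives $\beta(x)=\int k(u)\{Q(x+hu)-Q(x)\}du+O(h^3)$. Put $a=n^{1/5}h$ and $a^0=n^{1/5}h^0$. For $a$ near $a^0$, Parseval's identity gives

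$$n^{4/5}M=Aa^4g(h)+V_0/a+O(n^{-1/5}),\qquad g(h)=\frac{\sum_jj^{-4}\Psi^2(w_jh)}{\sum_jj^{-4}},$$

where $\Psi(s)=2\int k(u)(1-\cos su)\,du/(\mu_2s^2)$.

We have $0\le\Psi\le1$, $\Psi(s)=O(s^{-2})$ and $s\Psi(s)\Psi'(s)=O(s\wedge s^{-1})$. With $\ell=\log n$, it follows that $1-g(h)\ge c\ell^{-3}$ and $hg'(h)=O(\ell^{-4})$. So, for small $c'>0$, the derivative in $a$ of $Aa^4g(h)+V_0/a$ is at most $-c'\ell^{-3}$ when $|a-a^0|\le3c'\ell^{-3}$.

Every $a$ within $c'\ell^{-3}$ of $a^0$ is therefore worse than $a^0+2c'\ell^{-3}$ by a relative amount of order at least $\ell^{-6}$. By (A.8), with probability tending to one, $|h^*/h^0-1|$ exceeds a constant multiple of $(\log n)^{-3}$.

## 5 Conclusions

Under Assumptions 1–5 and with the corrected bias, CV removes the irrelevant covariates and is asymptotically optimal for the others. With the smoothness in Theorem 3.1(i) and (ii), it attains the rates announced by CLLL. Like their result, ours requires the full independence condition (2.1).

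## Appendix A: Proof of the Main Result

**Conventions.** Put $p=m_n^2\ge\log n$, $N=nH\ge n^\epsilon$ and $\kappa=\sum_s\bar h_s^2+\sum_s\bar\lambda_s$. Then $\kappa\lesssim\sqrt{p/N}\to0$. Bounds are uniform over $\theta\in\Theta_n$ and over evaluation points $x$, which always satisfy $W(x)>0$.

Fix a large constant $B$. A bound holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-B})$. Each bound below is available for every $B$, with constants depending on $B$, so polynomially many of them may be combined. All variables are bounded by a fixed polynomial in $n$ and the sample size. Exceptional events therefore contribute $O(n^{-10})$ to expectations, and we omit these terms.

We take the sample size to be Poisson with mean $n$. It equals $n$ with probability $\asymp n^{-1/2}$, so conclusions that hold w.h.p. transfer to the original sample.

**Standard tools.** Let $U=\sum_jg(X_j,Y_j)$ with $g=O(1)$, and let $s^2=n\mathsf Eg^2$ be its variance. We use the following facts (Petrov, 1995; Boucheron, Lugosi and Massart, 2013; Last and Penrose, 2017).

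- *Bernstein:* $|U-\mathsf EU|\lesssim s\sqrt p+p$ w.h.p. The same holds for a sum of independent $O(1)$ variables with total variance $s^2$.
- *Azuma–Hoeffding:* a sum of $m$ martingale differences bounded by $a$ is $O(a\sqrt{pm})$ w.h.p.
- *Berry–Esseen:* $\sup_u|\mathsf P(U-\mathsf EU<su)-\Phi(u)|\lesssim1/s$. This follows from the i.i.d. case by infinite divisibility.
- *Esseen:* $\sup_u\mathsf P(|U-u|\le\varepsilon)\lesssim\varepsilon\int_{|w|\le1/\varepsilon}|\mathsf Ee^{iwU}|\,dw$.
- *Mecke:* for the Poisson sample $\Pi$ with intensity $nP$, $\mathsf E\sum_{\xi\in\Pi}g(\xi,\Pi\setminus\{\xi\})=n\int\mathsf Eg(\xi,\Pi)P(d\xi)$. The analogous formula holds for pairs of distinct points.

By Mecke's formula, a bound that holds w.h.p. at each fixed $x$ holds w.h.p. at all the $X_i$ at once, with observation $i$ deleted.

**The score.** For fixed $x$ and $\theta$, define the nondecreasing function

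$$S(t)=\sum_jK(x,X_j)\{I(Y_j\le Q(\bar x)+t)-\tau\}.$$

Let $\mu$ be the derivative of $\mathsf ES(t)$ at $0$. Let $T=C_0\sqrt{p/N}$, with $C_0$ a large constant. Put

$$\zeta=\int_{-T}^TI\{S(t)<0\}\,dt-T,\qquad L=-S(0)/\mu,\qquad r=\zeta-L. \tag{A.1}$$

Thus $\zeta$ is the estimation error clipped to $[-T,T]$. A subscript $i$ means evaluation at $X_i$ with observation $i$ deleted. Define

$$\beta=\mathsf EL,\qquad\sigma^2=\operatorname{Var}L,\qquad M(\theta)=\mathsf E\big[Wf_e(\beta^2+\sigma^2)\big],$$

$$R(\tilde x)=\frac{\mathsf E\tilde K^2(\tilde x,\tilde X)}{\{\mathsf E\tilde K(\tilde x,\tilde X)\}^2}\ge1,\qquad \varrho=\mathsf E[W(R-1)],$$

$$\Gamma(\theta)=\sum_iW_i\{\rho(e_i-\zeta_i)-\rho(e_i)\}.$$

Assumptions 1–3 give $\mathsf E\tilde K\asymp\mathsf E\tilde K^2\asymp H/\bar H$. Hence $\mu\asymp N$, $\sigma^2\asymp1/N$ and $nM\gtrsim1/H$.

**Cells.** Partition the covariate space by the value of $\bar x^d$ and by a grid with sides comparable to $\bar h_s$ and $\tilde h_s\wedge1$. There are $O(1/H)$ cells $\mathcal C$, each of probability $O(H)$. Let $\Gamma_{\mathcal C}$ be the part of $\Gamma$ with $X_i\in\mathcal C$.

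Suppose $Z_{\mathcal C}$ depends only on the observations within kernel range of $\mathcal C$, and $|Z_{\mathcal C}|\lesssim p$ w.h.p. The $Z_{\mathcal C}$ split into $O(1)$ families of independent variables. Truncation and Bernstein's inequality give, w.h.p.,

$$\Big|\sum_{\mathcal C}(Z_{\mathcal C}-\mathsf EZ_{\mathcal C})\Big|\lesssim\Big(p\sum_{\mathcal C}\mathsf EZ_{\mathcal C}^2\Big)^{1/2}+p^2. \tag{A.2}$$

**The local set.** Let $\theta^0\in\Theta_n$ have $z=z^0$, $\tilde h_s=n^{c_0}/2$ and $\tilde\lambda_s=1$. A superscript $0$ denotes evaluation at $\theta^0$. Since $k$ is Lipschitz, $R^0-1\lesssim n^{-2c_0}\lesssim\gamma_n^2$.

For a small constant $c_1$, let $\Theta_n^0$ be the set where $|z-z^0|\le c_1$, $\tilde h_s\ge1/c_1$ and $\tilde\lambda_s\ge1/2$. On this set we use the cells of $\theta^0$, and

$$\tilde K\asymp1,\qquad N\asymp n^{4/(d+4)},\qquad H\asymp N^{-d/4},\qquad\gamma_n^2\asymp p^2(H+N^{-1/2}).$$

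We measure the distance from the optimum by $\delta^2=|z-z^0|^2+\varrho$.

**LEMMA A.1.** *Under Assumptions 1–4,*

$$\mathsf E\Gamma=\tfrac n2M+O\big(p^2N^{-1/2}/H\big), \tag{A.3}$$

$$\beta=b+O\big(\kappa\,\omega(\sqrt\kappa)\big),\qquad\sigma^2=\frac{RV}{n\bar H}\{1+O(\sqrt\kappa)\}. \tag{A.4}$$

*The two $O$-terms in (A.4) do not depend on $(\tilde h,\tilde\lambda)$. They keep their order under $\bar h_s\partial/\partial\bar h_s$ and $\kappa\,\partial/\partial\bar\lambda_s$.*

**LEMMA A.2.** *Under Assumptions 1–4, for each $\theta\in\Theta_n$ the following hold w.h.p.*

*(i) $|\Gamma_{\mathcal C}(\theta)|\lesssim p$ for every cell.*

*(ii) $|n\mathrm{CV}(\theta^\dagger)-\sum_iW_i\rho(e_i)-\Gamma(\theta)|\lesssim p^2$ for all $\theta^\dagger$ with $\sup|K_{\theta^\dagger}-K_\theta|\le n^{-5}$.*

**LEMMA A.3.** *Under Assumptions 1–5, for $\theta\in\Theta_n^0$,*

$$\sum_{\mathcal C}\mathsf E\{\Gamma_{\mathcal C}(\theta)-\Gamma_{\mathcal C}(\theta^0)\}^2\lesssim p\,(\delta^2+\gamma_n^2)/H .$$

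**PROOF OF THEOREM 3.1.**

*Step 1: the limiting criterion.* The function $\mathcal M$ is convex, and the Hessian of its second term is positive definite in the first $d$ coordinates. If the Hessian form of $\mathcal M$ at $z^0$ vanished in a feasible direction $w\neq0$, then $w_1=\dots=w_d=0$ and $Aw=0$. So $\mathcal M$ would be constant along $w$, contrary to Assumption 5. Feasible directional derivatives at $z^0$ are nonnegative, and the feasible unit directions form a compact set. Hence

$$\mathcal M(z)-\mathcal M(z^0)\gtrsim|z-z^0|^2\qquad\text{for }|z-z^0|\le c_1. \tag{A.5}$$

Similarly, $Az=0$ with $0\ne z\ge0$ would give $\mathcal M(z^0+z)\le\mathcal M(z^0)$. Thus $z^\top Az\gtrsim|z|^2$ for $z\ge0$, that is, $\mathsf E[Wf_eb^2]\gtrsim\kappa^2$. Now (A.4) yields

$$n^{4/(d+4)}M(\theta)\ge\{1-o(1)\}\mathcal M(z)+c\varrho\prod_{s\le d}z_s^{-1/2},\qquad n^{4/(d+4)}M(\theta^0)\to\mathcal M(z^0). \tag{A.6}$$

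*Step 2: consistency.* All continuous bandwidths in $\Theta_n$ lie between two fixed powers of $n$, so $K_\theta$ has a polynomial Lipschitz constant in $\theta$. Choose a set $\mathcal N\subset\Theta_n$ of polynomial size, containing $\theta^0$, that approximates every pair $(\theta,K_\theta)$ to within $n^{-5}$. Let $\theta'\in\mathcal N$ approximate $\theta^*$. It suffices to prove the theorem for $\theta'$. By Lemma A.2(ii), w.h.p.,

$$\Gamma(\theta')\le\min_{\mathcal N}\Gamma+O(p^2). \tag{A.7}$$

By (A.2) and Lemma A.2(i), w.h.p. $H|\Gamma-\mathsf E\Gamma|\lesssim p^{3/2}H^{1/2}+p^2H$ throughout $\mathcal N$. Combining this with (A.3), (A.7) and $nM\gtrsim1/H$ gives, for some $c>0$,

$$M(\theta')\le\{1+O(n^{-c})\}\min_{\mathcal N}M. \tag{A.8}$$

By (A.5), (A.6) and convexity, $z\to z^0$ and $\varrho\to0$ at $\theta'$.

Since $R\asymp1/\prod_s(\tilde h_s\wedge1)$, the $\tilde h_s$ stay away from zero. Take any limit point of $(\tilde h,\tilde\lambda)$ in $(0,\infty]^{d_2}\times[0,1]^{d_4}$. By bounded convergence, at this limit $R(\tilde x)=1$ for some $x$ with $W(x)>0$. Then $\tilde K(\tilde x,\tilde X)$ is almost surely constant. By continuity it equals $k(0)^{d_2}$ near $\tilde x^c$, for all values of the discrete coordinates. This forces $\tilde\lambda_s=1$ and, by Assumption 3(ii), $\tilde h_s=\infty$. Hence (3.4) holds, and $\theta'\in\Theta_n^0$ w.h.p.

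*Step 3: the rate.* On $\Theta_n^0$, Lemma A.1 writes $n^{4/(d+4)}M(\theta)$ as the sum of $\mathcal M(z)$, a function of $z$ with gradient $O(\omega_n)$, and a term $\asymp\varrho$. By (A.3) and (A.5),

$$H\,\mathsf E\{\Gamma(\theta)-\Gamma(\theta^0)\}\ge c\delta^2-C\omega_n\delta-C\gamma_n^2 .$$

Apply (A.2) to $\Gamma_{\mathcal C}(\theta)-\Gamma_{\mathcal C}(\theta^0)$ and use Lemma A.3. W.h.p., for all $\theta\in\mathcal N\cap\Theta_n^0$, the quantity $H\{\Gamma(\theta)-\Gamma(\theta^0)\}$ differs from its mean by at most a constant times

$$pH^{1/2}(\delta+\gamma_n)+p^2H\lesssim\gamma_n\delta+\gamma_n^2 .$$

At $\theta'$, (A.7) now gives $\delta^2\lesssim(\gamma_n+\omega_n)\delta+\gamma_n^2$. Hence $\delta\lesssim\gamma_n+\omega_n$, which proves (3.3). Parts (i) and (ii) follow by substitution. □

## Appendix B: Proofs of the Technical Lemmas

Write $\bar k(u)=\prod_{s\le d}k(u_s)$. Knight's identity reads

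$$\rho(e-\zeta)-\rho(e)=\int_0^\zeta\{I(e\le t)-\tau\}\,dt=\eta\zeta+\chi(e,\zeta),\qquad\eta=I(e\le0)-\tau. \tag{B.1}$$

Here $\mathsf E[\eta|X]=0$. The function $\chi$ is 1-Lipschitz in $\zeta$, and it vanishes if $\zeta=0$ or $|e|>|\zeta|$.

**PROOF OF LEMMA A.1.** Put $G_t=f(\cdot)\{F(Q(\bar x)+t|\cdot)-\tau\}$, and let $\Lambda$ be the discrete factor of $\bar K$. By (2.1),

$$\mathsf ES(t)=n\bar H\,\mathsf E\tilde K\sum_{u^d\in\bar{\mathcal D}}\Lambda(\bar x^d,u^d)\int\bar k(u)\,G_t(\bar x^c+\bar hu,u^d)\,du,$$

where $\bar hu$ is the coordinatewise product. The same formula gives $\operatorname{Var}S(t)$ if $\tilde K,\Lambda,\bar k$ are squared and $G_t$ is replaced by $\tau(1-\tau)f+(1-2\tau)G_t$.

Since $F(Q(\bar x)|\bar x)=\tau$, we have

$$\nabla G_0(\bar x^c+w,\bar x^d)=\nabla G_0(\bar x)+\mathbf Gw+O\big(|w|\,\omega(|w|)\big),$$

for a matrix $\mathbf G$ with diagonal entries $fF_{ss}+2f_sF_s$. At $t=0$, the integral with $u^d=\bar x^d$ vanishes when $\bar h=0$. By the symmetry of $k$, its $\bar h_s$-derivative is $\mu_2\bar h_s\mathbf G_{ss}+O(|\bar h|\omega(|\bar h|))$. All other integrals, including those for $\mu$ and the variance, have bounded derivatives in $\bar h$. Each $\Lambda$ is a monomial in $\bar\lambda$. This gives (A.4) and the assertions following it.

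For $|t|\le T$, the same formulas give $\mathsf ES(t)=\mu\{t-\beta+O(T^2)\}$ and $\operatorname{Var}S(t)=\mu^2\sigma^2\{1+O(T)\}$. By the Berry–Esseen bound, for $|t|<T$,

$$\mathsf P(\zeta>t)=\mathsf P(S(t)<0)=\Phi\Big(\frac{\beta-t}\sigma\Big)+O(pN^{-1/2}).$$

For large $C_0$, clipping an $N(\beta,\sigma^2)$ variable at $\pm T$ changes its second moment by $O(n^{-10})$. Integrating the last display against $2t$ therefore gives $\mathsf E\zeta^2=\beta^2+\sigma^2+O(p^2N^{-3/2})$. By Mecke's formula and (B.1), $\mathsf E\Gamma=\frac n2\mathsf E[Wf_e\,\mathsf E\zeta^2]+O(nT^3)$. This proves (A.3). □

The remaining proofs use two auxiliary lemmas. Give each observation an independent uniform *mark* in $[0,1]$. For an interval $J$ of length $m/N$, let $S_J$ be the part of $S$ with marks in $J$. Since $|\mathsf ES(0)|\lesssim N\kappa\lesssim\sqrt{pN}$, Bernstein's inequality gives, w.h.p.,

$$|S_J(0)|\lesssim\sqrt{pm}+p,\qquad S_J(T)-S_J(-T)\lesssim mT+p. \tag{B.2}$$

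The first constant does not involve $C_0$. We take $C_0$ so large that $|S_J(0)|\le\mu T/8$ w.h.p. for each $J$, including $J=[0,1]$. Define

$$q(s)=\int_{-T}^TI\{S(t)-S(0)+s<0\}\,dt-T,\qquad\phi(s)=\{q(s)+s/\mu\}\,I(|s|\le\mu T/2).$$

The function $\phi$ has total variation $O(T)$. It depends only on the observations with $-T<Y_j-Q(\bar x)\le T$.

**LEMMA B.1.** *Under Assumptions 1–4, the following hold w.h.p.*

*(i) $S(-T)<-1$, $S(T)>1$, $r=\phi(S(0))$ and $\sup|\phi|\lesssim T^{3/2}$.*

*(ii) Let $S^\dagger$ be any nondecreasing function with $|S^\dagger-S-a|\le g$ on $[-T,T]$, for numbers $|a|\le\mu T/8$ and $g\ge0$. Define $r^\dagger$ from $S^\dagger$ by (A.1), with the same $\mu$. Then*

$$N|r^\dagger-r|\lesssim\sqrt{p|a|}+g+p .$$

**PROOF OF LEMMA B.1.** For $t,t'\in[-T,T]$, the increment $S(t)-S(t')$ has mean $\mu(t-t')+O(p)$ and variance $O(N|t-t'|)$. Apply Bernstein's inequality on a grid of mesh about $1/N$ and use monotonicity. W.h.p., for all such $t,t'$,

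$$|S(t)-S(t')-\mu(t-t')|\lesssim\sqrt{pN|t-t'|}+p. \tag{B.3}$$

So $S(\pm T)-S(0)=\pm\mu T\{1+o(1)\}$, and the jumps of $S$ in $(-T,T)$ are $O(p)$. For $|s|\le\mu T/2$, the function $S-S(0)+s$ therefore changes sign at $q(s)\in(-T,T)$, where its value is $O(p)$. Taking $(t,t')=(q(s),0)$ in (B.3) gives (i).

Taking $(t,t')=(q(s),q(s'))$ gives first $N|q(s)-q(s')|\lesssim|s-s'|+p$, and then

$$N|\phi(s)-\phi(s')|\lesssim\sqrt{p|s-s'|}+p,\qquad|s|,|s'|\le\mu T/2 .$$

If $g\le\mu T/8$, monotonicity places $r^\dagger$ between $\phi(S(0)+a+g)-2g/\mu$ and $\phi(S(0)+a-g)+2g/\mu$, and (ii) follows. Otherwise $|r^\dagger-r|\le2T+(|a|+g)/\mu\lesssim g/N$. □

Next take $x_1,x_2$ in one cell, possibly equal, and put $v=(\bar x_2^c-\bar x_1^c)/\bar h$ coordinatewise. Call an observation *low* if its response is at most $\min\{Q(\bar x_1),Q(\bar x_2)\}-T$. On $[-T,T]$, the low observations add a constant $U_j$ to the score at $x_j$. The pair $(U_1,U_2)$ is independent of all other observations.

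**LEMMA B.2.** *(i) Under Assumptions 1–4, $\sup_u\mathsf P(|U_j-u|\le\varepsilon)\lesssim\varepsilon$ for $\varepsilon\ge n^{-3}$.*

*(ii) Suppose also that $\theta\in\Theta_n^0$ and $|v|\ge N^{-1/4}$. Let $\phi_1,\phi_2$ be nonrandom functions of total variation at most $1$, supported in intervals of length $n$. For $a_1,a_2=O(1)$,*

$$\Big|\mathsf E\prod_{j=1}^2\{\phi_j(U_j+a_j)-\phi_j(U_j)\}\Big|\lesssim\frac{\|\phi_1\|_2\|\phi_2\|_2}{N^{3/2}|v|^2}+n^{-3}.$$

**PROOF OF LEMMA B.2.** For any $0<|v|\lesssim1$, let $\psi=\alpha_1\bar k+\alpha_2\bar k(\cdot-v)$ and $E^2=(\alpha_1+\alpha_2)^2+|v|^2(\alpha_1-\alpha_2)^2$. We claim that

$$\int(1-\cos\psi)\gtrsim\min(E^2,|v|). \tag{B.4}$$

The functions $\bar k\pm\bar k(\cdot-v)$ are orthogonal, with $L^2$ norms $\asymp1$ and $\asymp|v|$ respectively. The last lower bound follows from $\int u\{\bar k(u-v)-\bar k(u)\}du=v$. Hence $\|\psi\|_2\asymp\|\psi\|_\infty\asymp E$, and $\psi$ has Lipschitz constant $O(E/|v|)$.

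If $\|\psi\|_\infty\le1$, use $1-\cos\psi\gtrsim\psi^2$. Otherwise $E\gtrsim1$, and $|\psi|\ge cE$ on a subset of measure $\gtrsim1$ of a fixed cube. On every line parallel to the first axis that meets this subset, $|\psi|$ passes from $0$ to $cE$. The integral along such a line is at least a constant times $(|v|/E)\int_0^{cE}(1-\cos s)\,ds\gtrsim|v|$. This proves (B.4).

Let $\Xi(w)=|\mathsf Ee^{i(w_1U_1+w_2U_2)}|$. An observation whose $\bar X$ is near $\bar x_1$, with the same discrete part, is low with conditional probability at least $\tau/2$. The formula for the characteristic function of a Poisson sum and (B.4) give

$$-\log\Xi(w)\gtrsim n\bar H\,\mathsf E\min(E^2,|v|),\qquad\alpha_j=(1-\tau)w_j\tilde K(\tilde x_j,\tilde X), \tag{B.5}$$

where the expectation is over $\tilde X$.

For (i), set $w_2=0$. Then $\psi$ does not involve $v$, so we may use (B.4) with $|v|=1$. Since $\tilde K\gtrsim1$ with probability $\gtrsim H/\bar H$, we get $\Xi\le e^{-cNw_1^2}+e^{-cN}$. Esseen's inequality gives (i) for $U_1$, and likewise for $U_2$.

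For (ii), add to each $U_j$ an independent $N(0,n^{-6})$ variable. By (i) and the bound on total variation, this changes the expectation by $O(n^{-3})$. By (B.5) and Jensen's inequality,

$$\Xi\le\mathsf Ee^{-cNE^2}+e^{-cN|v|}.$$

Apply Fourier inversion to the smoothed expectation. The term $e^{-cN|v|}$ contributes $O(n^8e^{-cN^{3/4}})$. The other term contributes at most a constant times

$$\iint|\hat\phi_1(w_1)|\,|\hat\phi_2(w_2)|\;|w_1w_2|\,\mathsf Ee^{-cNE^2}\,dw_1dw_2 .$$

Since $\tilde K\asymp1$, we have $|w_1w_2|\lesssim E^2/|v|^2$, and so

$$|w_1w_2|\,\mathsf Ee^{-cNE^2}\lesssim(N|v|^2)^{-1}\,\mathsf Ee^{-cN(\alpha_1+\alpha_2)^2/2}.$$

The integral of the right side in either variable is $O(N^{-3/2}|v|^{-2})$. The Cauchy–Schwarz inequality and Plancherel's theorem complete the proof. □

**PROOF OF LEMMA A.2.** (i) All sums are over $X_i\in\mathcal C$. W.h.p. the cell contains $O(N)$ observations. Of these, $O(NT)$ have $|e_i|\le T$, and $O(m)$ have marks in a given interval of length $m/N\ge p/N$. The $\chi$-terms in (B.1) therefore sum to $O(NT^2)=O(p)$. It remains to bound $\sum W_i\eta_i(L_i+r_i)$.

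Split $L_i$ into the contributions of observations with smaller and with larger marks than observation $i$. Each is $O(T)$ w.h.p. by (B.2). Given all covariates and marks, the two resulting sums are martingales, in increasing and decreasing order of marks respectively. Truncation and the Azuma–Hoeffding inequality give $|\sum W_i\eta_iL_i|\lesssim T\sqrt{pN}\asymp p$.

Let $r^J$ be $r$ computed from $S-S_J$, with the same $\mu$. For $|J|=m/N\ge p/N$, Lemma B.1(ii) with $a=-S_J(0)$ and (B.2) give, w.h.p.,

$$N|r^J-r|\lesssim p^{3/4}m^{1/4}+mT. \tag{B.6}$$

Telescope $r_i$ along the dyadic intervals containing its mark, from length $\asymp p/N$ up to $[0,1]$. At the finest level, (B.6) bounds the total error by $O(p)$. At the coarsest, $r^{[0,1]}=-T$, which contributes $O(T\sqrt{pN})=O(p)$.

Now let $J$ be dyadic of length $m/N$, with parent $J'$. For marks in $J$, the coefficients $r_i^J-r_i^{J'}$ involve no response whose mark is in $J$. Conditioning on everything except those responses, we obtain w.h.p.

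$$\Big|\sum_{i:\ \text{mark in }J}W_i\eta_i(r_i^J-r_i^{J'})\Big|\lesssim\sqrt{pm}\,\frac{p^{3/4}m^{1/4}+mT}N .$$

The $N/m$ intervals of this length contribute $O\big(p(p/m)^{1/4}+p(m/N)^{1/2}\big)$. Summed over the levels $p\le m\le N$, both terms form geometric series with total $O(p)$.

(ii) W.h.p. the sample size is at most $2n$, so the scores for $\theta^\dagger$ and $\theta$ differ by less than $\varepsilon=n^{-3}$. Any minimizer $Q(\bar x)+t$ of the check-function objective for $\theta^\dagger$ satisfies $S^\dagger(t-)\le0\le S^\dagger(t)$. By Lemma B.1(i), both $t$ and $\zeta$ lie in $[q(S(0)+\varepsilon),\,q(S(0)-\varepsilon)]$.

This interval does not depend on $\theta^\dagger$. Its length is $\int_{-T}^TI\{-\varepsilon\le S(t)<\varepsilon\}dt$. The length is $O(p/N)$ w.h.p. by Lemma B.1(ii), and has mean $O(\varepsilon)$ by Lemma B.2(i).

Let $Z_{\mathcal C}$ be the sum of these lengths over $X_i\in\mathcal C$. Then $0\le Z_{\mathcal C}\lesssim p$ w.h.p. and $\sum\mathsf EZ_{\mathcal C}\lesssim n^{-2}$, so (A.2) gives $\sum Z_{\mathcal C}\lesssim p^2$. Since $\rho$ is 1-Lipschitz, (ii) follows. □

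**PROOF OF LEMMA A.3.** By (B.1), it suffices to treat the $\chi$-terms and the sums $\sum_{X_i\in\mathcal C}W_i\eta_iu_i$ for $u=L-L^0$, $u=r$ and $u=r^0$.

*Preliminaries.* Write $K/\mu=(\bar K/\bar\mu)(\tilde K/\mathsf E\tilde K)$, where $\bar\mu=n\mathsf E[\bar KF_y(Q(\bar x)|\bar X)]$. The two factors are independent. The first vanishes outside a set of probability $O(H)$, and its size and its Lipschitz constant in $z$ are $O(1/N)$. The second is bounded, with mean $1$ and variance $R-1$. Hence $\Delta(x)=n\mathsf E(K/\mu-K^0/\mu^0)^2$ satisfies

$$N\Delta(x)\lesssim|z-z^0|^2+(R-1)+(R^0-1).$$

Also $\mathsf E(L-L^0)^2\le\Delta+(\beta-\beta^0)^2$, and $N(\beta-\beta^0)^2\lesssim|z-z^0|^2$ by Lemma A.1. Lemma B.1(i) gives $N\mathsf Er^2\lesssim NT^3\lesssim\gamma_n^2$. So, for each of the three choices of $u$,

$$N\,\mathsf E\big[W^2(\Delta+\mathsf Eu^2)\big]\lesssim\delta^2+\gamma_n^2. \tag{B.7}$$

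*The $\chi$-terms.* Only observations with $|e_i|\lesssim T$ contribute, and w.h.p. each cell has $O(NT)$ of them. By the Cauchy–Schwarz inequality, Mecke's formula and (B.7), their total contribution is at most a constant times

$$NT\cdot nT\cdot\mathsf E\big[W^2\,\mathsf E(\zeta-\zeta^0)^2\big]\lesssim p(\delta^2+\gamma_n^2)/H .$$

*A second moment identity.* Let $D_ju$ be the change in $u$ when the point $(x_j,y_j)$ is added to the sample. Mecke's formula gives

$$\mathsf E\Big(\sum_{X_i\in\mathcal C}W_i\eta_iu_i\Big)^2=n\int_{\mathcal C}W^2\eta^2\,\mathsf Eu^2\,dP+n^2\iint_{\mathcal C\times\mathcal C}W_1W_2\,\eta_1\eta_2\,\mathsf E\big[D_2u(x_1)\,D_1u(x_2)\big]\,dP\,dP. \tag{B.8}$$

Indeed, the off-diagonal part first contains the product $\{u(x_1)+D_2u(x_1)\}\{u(x_2)+D_1u(x_2)\}$. Each of the three omitted terms is free of $y_1$ or of $y_2$, and so integrates to zero.

Summed over cells, the first term of (B.8) is $O((\delta^2+\gamma_n^2)/H)$ by (B.7). For $u=L-L^0$ we have $|D_2u(x_1)|\le|K/\mu-K^0/\mu^0|(x_1,x_2)$. The second term is then at most $n\int_{\mathcal C}W^2\Delta\,dP$, and (B.7) applies again.

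*The remainder.* It remains to show that the second term of (B.8) is $O(p\gamma_n^2)$ for $u=r$. This includes the case $u=r^0$.

Call a pair *exceptional* if $|v|<N^{-1/4}$, or $|y_2-Q(\bar x_1)|\le T$, or $|y_1-Q(\bar x_2)|\le T$. Such pairs have $n^2P\otimes P$-measure $O(N^2(H+T))$. By Lemma B.1(ii), $|D_jr|\lesssim p/N$ w.h.p. They therefore contribute $O(p^2(H+T))=O(p\gamma_n^2)$.

For any other pair, the added point shifts the score $S_j$ at $x_j$ by a constant $a_j=O(1)$ on $[-T,T]$. Let $\phi_j$ be the function $\phi$ at $x_j$. W.h.p.,

$$D_2r(x_1)\,D_1r(x_2)=\prod_{j=1}^2\{\phi_j(S_j(0)+a_j)-\phi_j(S_j(0))\}.$$

Condition on the observations that are not low. This fixes $\phi_j$ and $S_j(0)-U_j$. By Lemma B.1(i), w.h.p. $\|\phi_j\|_2^2\lesssim NT^4\asymp p^2/N$. Lemma B.2(ii) then bounds the expectation by $O(p^2N^{-5/2}|v|^{-2}+n^{-3})$. These pairs contribute at most a constant times

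$$p^2N^{-1/2}\int_{N^{-1/4}\le|v|\lesssim1}|v|^{-2}\,dv+n^{-1}.$$

For $d=1$ this is $O(p^2N^{-1/4})=O(p^2H)$. For $d\ge2$ it is $O(p^2N^{-1/2}\log n)$. Both are $O(p\gamma_n^2)$. Summing over the $O(1/H)$ cells proves the lemma. □
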